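# Regular points of Hölder mappings from $\mathbb R^n$ to $\mathbb R^m$, $m\le n$: sharp dimension bounds and multiplier rules

Claude

*Autonomous unpublished manuscript*

Let $0<\alpha<1$. We call a point regular for a locally $\alpha$-Hölder mapping $F:\mathbb R^n\to\mathbb R^m$ if no nontrivial linear combination of the components of $F$ has zero in its Hölder subgradient there. For $m\le n$ we prove that the largest possible Hausdorff dimension of the set of regular points is $n-1+\alpha$, except when $n=m=2$, where it is $2\alpha$. The extremal mappings for $n\ge3$ are built from number fields. We apply the result to multiplier rules for problems with Hölder data.

## 1. Introduction

An open mapping theorem assumes that some derivative is nondegenerate, and a multiplier rule concludes that it is degenerate. The usefulness of both depends on how often nondegeneracy can occur. For smooth mappings it can occur everywhere. Khanh and Luan [5], [6] introduced subgradients adapted to Hölder mappings of degree $\alpha<1$, together with a nondegeneracy condition called zero-separability. They gave examples in which the subgradient is nonzero on a line or on a countable dense set [6, Examples 3.1 and 3.2]. We ask how large the nondegenerate set can be.

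We apply their subgradient to each linear combination of the components of $F:\mathbb R^n\to\mathbb R^m$. This defines a set $R(F)$ of regular points, which contains every point where the pointwise hypotheses of the open mapping theorem of [6] hold. For $0<\alpha<1$ and $1\le m\le n$, Theorems 3.1, 3.2 and 4.1 give

$$\max_F\ \dim R(F)=\begin{cases}2\alpha&\text{if } n=m=2,\\ n-1+\alpha&\text{otherwise,}\end{cases}$$

where $F$ ranges over locally $\alpha$-Hölder mappings and $\dim$ is Hausdorff dimension. For $n=2$ and $m\ge3$ the set $R(F)$ is countable.

Products of functions of one variable give dimension $n-m(1-\alpha)$. This suggests that each component costs $1-\alpha$, which is correct in the plane. Our main finding is that for $n\ge3$ and $m\le n$, the components after the first cost nothing. For instance, a mapping of $\mathbb R^3$ into itself can be regular on a set of dimension $2+\alpha$, whereas products give $3\alpha$.

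Hölder derivates of functions of one variable go back to Besicovitch [1]. See [2] for the vanishing almost everywhere of local fractional derivatives, [9] for dimension computations for devil's staircases, and [10] for exceptional sets of first order directional derivatives. We know of no earlier result on the present question for $m\ge2$. Our planar argument is in the spirit of Moore's triod theorem [7]. The construction for $n\ge3$ requires many translates of a star of rays with controlled crossings. A related problem is Stein's packing of disjoint tripods, for which Gowers and Long [3] place $N^{1.546}$ tripods in a cube of side $N$. We allow many directions and certain crossings, and obtain $N^{n-1-\varepsilon}$ stars. The device of combining Vandermonde equations with a compositum of independent fields is adapted from the repair scheme for Reed–Solomon codes of Tamo, Ye and Barg [8].

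Two limitations should be stated. For $m>n\ge3$ we only show that the supremum of $\dim R(F)$ lies between $n-2$ and $n-1+\alpha$. Also, our upper bounds cover the componentwise condition of [6], but we do not claim that the extremal mappings satisfy that stronger condition.

## 2. Hölder subgradients and regular points

Throughout, $0<\alpha<1$, norms are Euclidean, $(\cdot,\cdot)$ is the scalar product, $B(x,\delta)$ is an open ball and $\mathcal H^s$ is Hausdorff measure. "Hölder" always means Hölder of degree $\alpha$. We say that $F$ is open at $x$ if it maps each neighborhood of $x$ onto a neighborhood of $F(x)$.

For a locally Hölder functional $f$ put

$$f_\alpha(x;v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}{t^\alpha}.$$

The subgradient $\partial_\alpha f(x)$ consists of the continuous odd functionals $\varphi$, positively homogeneous of degree $\alpha$, with $\varphi\le f_\alpha(x;\cdot)$. If it is nonempty, then by [6, Section 2, property 2]

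$$f_\alpha(x;v)=\max\{\varphi(v):\varphi\in\partial_\alpha f(x)\}.\tag{1}$$

For $F=(f^1,\dots,f^m)$, the set $\partial_\alpha F(x)$ is the product of the sets $\partial_\alpha f^i(x)$. It is zero-separable if for each unit vector $e$ there is $v$ with $(e,\theta(v))<0$ for all $\theta\in\partial_\alpha F(x)$. We write $F_e=(e,F)$.

DEFINITION 2.1. A point $x$ is *regular* for $F$ if $0\notin\partial_\alpha F_e(x)$ for all $e\ne0$. The set of regular points is denoted by $R(F)$.

Replacing $e$ by $-e$, we see that $x$ is regular if and only if for each unit vector $e$ there is a unit vector $v$ such that

$$\liminf_{t\downarrow0}\ t^{-\alpha}\,(e,F(x+tv)-F(x))>0.$$

PROPOSITION 2.1. *Let $F$ be locally Hölder and suppose that*

$$\emptyset\ne\partial_\alpha(-F)(x)\subset-\partial_\alpha F(x).\tag{2}$$

*Then for all $e$ and $v$ there is $\theta\in\partial_\alpha F(x)$ with $(F_e)_\alpha(x;v)\le(e,\theta(v))$. In particular, if $\partial_\alpha F(x)$ is also zero-separable, then $x\in R(F)$.*

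Proof. Apply (1) to $f^i$ when $e_i\ge0$, and to $-f^i$ when $e_i<0$. By (2), in both cases we get $\theta^i\in\partial_\alpha f^i(x)$ with $(e_if^i)_\alpha(x;v)=e_i\theta^i(v)$. The subadditivity of upper limits gives the inequality. ■

LEMMA 2.1. *Let $F:\mathbb R^n\to\mathbb R^m$ have Hölder constant $H$. Then $R(F)$ is a countable union of bounded sets $E$ with the following property. There are $c>0$, a finite open cover $\{U_j\}$ of the unit sphere of $\mathbb R^m$, and unit vectors $v_j$ such that*

$$(e,F(x+tv_j)-F(x))\ge ct^\alpha\quad\text{for } x\in E,\ e\in U_j,\ 0\le t\le c.\tag{3}$$

Proof. Replacing unit vectors $e,v$ by unit vectors $e',v'$ changes $(e,F(x+tv)-F(x))$ by at most $H(\|e-e'\|+\|v-v'\|^\alpha)t^\alpha$. By compactness of the sphere, each regular point therefore satisfies (3) with $c$ rational, the $U_j$ in a fixed countable base, and the $v_j$ in a fixed countable dense set. There are countably many such choices. ■

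We call these sets $E$ *uniform*. They may be subdivided so that their diameters are as small as we wish in terms of $c$ and $H$.

## 3. Upper bounds

In this section $F$ is a locally Hölder mapping from an open subset of $\mathbb R^n$ to $\mathbb R^m$. Regularity is a local property, so in the proofs we may multiply by a cut-off function and assume that $F$ has Hölder constant $H$ on $\mathbb R^n$.

THEOREM 3.1. *For all $n$ and $m$, the set $R(F)$ has $\sigma$-finite $\mathcal H^{n-1+\alpha}$ measure. Its intersection with any level set of any $F_e$, $e\neq0$, has $\sigma$-finite $\mathcal H^{n-1}$ measure.*

Proof. Let $E$ be uniform with diameter at most $c$. Fix a unit vector $e$, choose $j$ with $e\in U_j$, and put $v=v_j$ and $M=(2H/c)^{1/\alpha}$. For small $\delta$, cover $E$ by $O(\delta^{1-n})$ tubes parallel to $v$ whose cross-sections have diameter at most $\delta$.

If $x,x'\in E$ lie in one tube and $t=(x'-x,v)\ge M\delta$, then

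$$F_e(x')-F_e(x)\ge ct^\alpha-H\delta^\alpha\ge H\delta^\alpha.$$

The oscillation of $F_e$ on $E$ is at most $Hc^\alpha$. Hence a subset of $E$ in one tube with $M\delta$-separated $v$-coordinates has at most $1+(c/\delta)^\alpha$ points. Taking a maximal such subset in each tube, we cover $E$ by $O(\delta^{1-n-\alpha})$ balls of radius $(M+1)\delta$. If $F_e$ is constant on $E$, one ball for each tube suffices. ■

In the plane, rays from different points are forced to cross, and this gives more.

THEOREM 3.2. *Let $n=2$. If $m=2$, then $R(F)$ has $\sigma$-finite $\mathcal H^{2\alpha}$ measure. If $m\ge3$, then $R(F)$ is countable.*

Proof. Let $E$ be uniform. Choose $\vartheta\in(0,1)$ with $H\vartheta^\alpha\le c/2$, and assume $\operatorname{diam}E\le c\vartheta^2/2$. Let $x\ne x'$ be points of $E$, and let $S$ be any great circle of the unit sphere of $\mathbb R^m$. We claim that

$$|(e,F(x')-F(x))|\ge\tfrac c2\|x'-x\|^\alpha\quad\text{for some } e\in S.\tag{4}$$

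Put $u=(x'-x)/\|x'-x\|$. For each $j$ choose a unit vector $w_j$ with $\|w_j-v_j\|\le\vartheta$ and $|\det(u,w_j)|\ge\vartheta/2$. Then (3) holds for $w_j$, with right side $\frac c2t^\alpha$.

Let $U^+$ and $U^-$ be the unions of the sets $U_j$ for which $\det(u,w_j)$ is positive and negative, respectively. One of them contains an antipodal pair $e,-e$ of $S$. Otherwise they would divide $S$ into two disjoint nonempty open sets. Let $w,w'$ be vectors $w_j$ associated with $e,-e$ and lying on the same side of $u$.

For small $t>0$ we have

$$ct^\alpha\le F_e(x+tw)-F_e(x+tw')\le Ht^\alpha\|w-w'\|^\alpha,$$

so $\|w-w'\|\ge\vartheta$. Also $\|w+w'\|\ge|\det(u,w+w')|\ge\vartheta$. Thus

$$|\det(w,w')|=\tfrac12\|w-w'\|\,\|w+w'\|\ge\vartheta^2/2,$$

and we can write $x'-x=sw-s'w'$ with $|s|,|s'|\le c$. Taking the determinant with $u$ shows that $s$ and $s'$ have the same sign. After interchanging $x$ and $x'$ if necessary, both are positive. At $z=x+sw=x'+s'w'$ we obtain

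$$F_e(z)-F_e(x)\ge\tfrac c2s^\alpha,\qquad F_e(x')-F_e(z)\ge\tfrac c2(s')^\alpha.$$

Adding these inequalities proves (4).

If $m\ge3$, we can choose $S$ orthogonal to $F(x')-F(x)$, so $E$ has at most one point. If $m=2$, a $\delta$-separated subset of $E$ has a $\frac c2\delta^\alpha$-separated image in a bounded part of the plane. It therefore has $O(\delta^{-2\alpha})$ points. ■

EXAMPLE 3.1. In polar coordinates let $F=\rho^\alpha(\cos\psi,\cos2\psi,\dots,\cos m\psi)$. A nonzero trigonometric polynomial with mean zero takes a positive value, so the origin is regular. Adding $n-2$ idle variables gives $\dim R(F)\ge n-2$ for every $n\ge2$ and every $m$.

REMARK 3.1. We use only the pointwise hypotheses of [6, Theorem 3.1], because its full hypotheses (a), (b), (c) cannot hold together. By (c) and (1), there is $v$ in the subspace $L$ of that theorem with $\max\{\varphi(v):\varphi\in\partial_\alpha f^1(x_0)\}<0$. By the semicontinuity (b), this persists at nearby points of $L$. By (a), oddness and Proposition 2.1, every small $t$ is then regular for $t\mapsto f^1(x_0+tv)$, contrary to Theorem 3.1 above. In [6, Example 3.1], it is (b) that fails.

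## 4. Mappings with many regular points

Let $0<\eta\le1/4$. Let $V=-V$ be a finite set of unit vectors in $\mathbb R^n$ such that every unit vector is within $\eta$ of $V$. By the *rays* of a set $A$ we mean the sets $\{a+tu:t\ge0\}$ with $a\in A$ and $u\in V$.

DEFINITION 4.1. A finite set $A\subset\mathbb R^n$ is *coherent* for $V,\eta$ if every $z\in\mathbb R^n$ satisfies one of the following conditions:

(I) there is $a\in A$ with $\|z-a\|\le6$ such that all rays meeting $B(z,2)$ start at $a$;

(II) there is a unit vector $w$ such that $(w,u)\ge2\eta$ for the direction $u$ of every ray meeting $B(z,2)$.

If all rays meeting $B(z,2)$ start at one point $a$, then one of these conditions holds. Indeed, when $\|z-a\|>6$, the vector $w=(z-a)/\|z-a\|$ satisfies

$$(w,u)\ge\frac{\|z-a\|-2}{\|z-a\|+2}\ge\frac12.$$

In particular, $\{0\}$ is coherent. The next lemma is the main step of the paper.

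LEMMA 4.1. *Let $n\ge3$ and $0\le s<n-1$. There are $V$ and $\eta$ such that, for arbitrarily large $N$, the ball $B(0,N)$ contains a coherent set with at least $N^s$ points.*

Proof. The points will have $D$ vector digits, each confined to a hyperplane. When two rays cross, the hyperplane of the leading differing digit will supply the vector $w$ in (II). This fails for rays nearly parallel to that hyperplane. We exclude such crossings by additional equations, whose number does not depend on $D$.

*Step 1. The directions.* Fix $D$ with $(n-1)(1-2n/D)>s$, and put $w_l=(1,l,\dots,l^{n-1})$ for $l=1,\dots,D$. Any $n$ of these vectors are independent. By compactness there is $\eta\in(0,1/4]$ such that, for every $v\ne0$, the set

$$J(v)=\{l:\ |(w_l,v)|\le2\eta\|w_l\|\,\|v\|\}$$

has at most $n-1$ elements.

Take an $\eta/2$-net of the unit sphere, with $k\ge2$ points, and distinct primes $p_1,\dots,p_k$. Choose

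$$v_j=b_j+\sqrt{p_j}\,b_j',\qquad \bar v_j=b_j-\sqrt{p_j}\,b_j',\qquad b_j,b_j'\in\mathbb Q^n,$$

so that $v_j/\|v_j\|$ is within $\eta/2$ of the $j$-th point of the net and the following holds.

(G) For all $i\ne j$, all $l$, and each of the pairs $(y,y')=(\bar v_i,v_j),\ (v_i,\bar v_j),\ (\bar v_i,\bar v_j)$, the three vectors $v_i$, $v_j$ and $(w_l,y')y-(w_l,y)y'$ are linearly independent.

This is possible because the available pairs $(v_j,\bar v_j)$ are dense in $\mathbb R^{2n}$, while each condition in (G) fails only on a proper algebraic subset. Here we use $n\ge3$. Put $V=\{\pm v_j/\|v_j\|:1\le j\le k\}$.

The field $K=\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_k})\subset\mathbb R$ has degree $d=2^k$, and every change of signs of the square roots defines an automorphism. Let $\tau_l$ be the automorphism that changes the sign of $\sqrt{p_j}$ exactly when $l\in J(v_j)$. It acts on $K^n$ coordinatewise.

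*Step 2. The set.* The products of distinct $\sqrt{p_j}$, including $1$, form a $\mathbb Z$-basis of the ring $\mathcal O=\mathbb Z[\sqrt{p_1},\dots,\sqrt{p_k}]$. Let $q$ be a large integer. All constants below are independent of $q$.

Consider the $q^{dnD}$ strings $(a_1,\dots,a_D)$ of vectors in $\mathcal O^n$ whose coefficients in this basis belong to $\{0,\dots,q-1\}$. To each string assign the values

$$(w_l,a_l)\quad(1\le l\le D),\qquad\quad\sum_{l=1}^Dl^{\,h}\,\tau_la_l\quad(0\le h\le2n-3).\tag{5}$$

These are $D+2n(n-1)$ elements of $\mathcal O$ with coefficients $O(q)$. Hence at least $c_0q^{d(n-1)(D-2n)}$ strings share the same values (5), where $c_0>0$. Let $A$ consist of the corresponding points

$$a=q^{-1}\sum_{l=1}^DQ^la_l,\qquad Q=C_0q^d.$$

The constant $C_0\ge2$ is chosen in the next step.

*Step 3. Leading digits.* For each ordered pair $i\ne j$, complete $v_i,-v_j$ to a basis of $K^n$. Let $L$ bound the norms, as functionals on $\mathbb R^n$, of all coordinate functionals of these bases.

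For two such functionals $\lambda,\tilde\lambda$ and $a,a',a''\in A$, consider

$$\xi=\lambda(a'-a)-\tilde\lambda(a''-a)=q^{-1}\sum_lQ^l\xi_l,$$

with *digits* $\xi_l=\lambda(a_l'-a_l)-\tilde\lambda(a_l''-a_l)$. The case $a''=a$ is included.

A fixed integer multiple of $\xi_l$ is an algebraic integer whose $d$ conjugates are $O(q)$. If it is nonzero, the product of these conjugates is a nonzero integer. So there is $c_1>0$, independent of $C_0$, such that

$$\xi_l=0\quad\text{or}\quad c_1q^{1-d}\le|\xi_l|\le q/c_1.$$

If $l$ is the largest index with $\xi_l\neq0$, its term in $\xi$ has modulus at least $c_1C_0Q^{l-1}$. The remaining terms total at most $2Q^{l-1}/c_1$. For $C_0$ large we conclude:

(L) If the digits of $\xi$ are not all zero, then $|\xi|>8L$, and $\xi$ has the sign of its last nonzero digit.

In particular, distinct strings give distinct points. Also $A\subset B(0,N)$ with $N$ a constant multiple of $q^{dD}$. By the choice of $D$, we have $|A|\ge N^s$ for large $q$.

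*Step 4. Two lines.* Suppose that $a,a'\in A$, that $i\ne j$, and that $a+tv_i$ and $a'+t'v_j$ lie in a ball of radius $2$, where $t,t'$ are real. Then $a'-a$ is within $4$ of $tv_i-t'v_j$.

Let $\sigma,\sigma'$ be the first two coordinates of $a'-a$ in the basis chosen for $i,j$. We have

$$|\sigma-t|\le4L,\qquad|\sigma'-t'|\le4L.\tag{6}$$

The other coordinates have modulus at most $4L$, so by (L) all their digits vanish. Therefore

$$y_l:=a_l'-a_l=\sigma_lv_i-\sigma_l'v_j,$$

where $\sigma_l,\sigma'_l\in K$ are the digits of $\sigma,\sigma'$.

Put $\Pi=\operatorname{span}_{\mathbb R}(v_i,v_j)$ and $J=J(v_i)\cup J(v_j)$. We show that $y_l=0$ for $l\in J$. If $l\notin J$, then $\tau_l$ fixes $v_i$ and $v_j$, so $\tau_ly_l\in\Pi$. Since the two strings share the values (5),

$$\sum_{l\in J}l^{\,h}\,\tau_ly_l\in\Pi\qquad(0\le h\le2n-3).$$

As $|J|\le2n-2$, inversion of a Vandermonde matrix gives $\tau_ly_l\in\Pi$ for each $l\in J$.

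On the other hand, $(w_l,y_l)=0$ by (5), and $w_l$ is rational. Hence $\tau_ly_l$ belongs to $\operatorname{span}(\tau_lv_i,\tau_lv_j)\cap w_l^\perp$. For $l\in J$, condition (G) shows that this intersection is a line meeting $\Pi$ only at zero. Thus $y_l=0$.

For $l\notin J$, the equation $(w_l,y_l)=0$ reads

$$\sigma_l\,(w_l,v_i)=\sigma_l'\,(w_l,v_j),\tag{7}$$

and both scalar products are nonzero. Consequently $y_l$, $\sigma_l$ and $\sigma_l'$ vanish for exactly the same indices. If $a\ne a'$ and $l$ is the largest index with $\sigma_l\ne0$, then (L) and (6) give

$$l\notin J(v_i)\cup J(v_j),\qquad\operatorname{sgn}t=\operatorname{sgn}\sigma_l\ne0,\qquad\operatorname{sgn}t'=\operatorname{sgn}\sigma_l'\ne0.\tag{8}$$

This also settles parallel lines. If $a+tv_i$ and $a'+t'v_i$ lie in a ball of radius $2$, then so do $a+(t-t')v_i$ and $a'+0\cdot v_j$, for any $j\ne i$. By (8), $a=a'$.

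*Step 5. Coherence.* Fix $z$. By the observation after Definition 4.1, we may assume that $B(z,2)$ contains points $a+tv_i$ and $a'+t'v_j$ with $a\ne a'$. Then $i\ne j$. Take $\sigma$ and $l$ as in (8), and put

$$w=\operatorname{sgn}\bigl(\sigma_l(w_l,v_i)\bigr)\,w_l/\|w_l\|.$$

Let $a''+t''v_h\in B(z,2)$, with $a''\in A$. We claim that

$$l\notin J(v_h)\quad\text{and}\quad t''(w,v_h)>0.\tag{9}$$

If $h=i$, then $a''=a$, and (9) follows from (8) applied to $a+t''v_i$ and $a'+t'v_j$.

If $h\ne i$, apply Step 4 to $a+tv_i$ and $a''+t''v_h$. By (6), the resulting first coordinate $\tilde\sigma$ satisfies $|\tilde\sigma-\sigma|\le8L$. By (L), it has the same digits as $\sigma$. So the leading index is again $l$, and (7) and (8) give (9).

By (9), the direction $u=\operatorname{sgn}(t'')\,v_h/\|v_h\|$ satisfies $(w,u)>2\eta$. This is condition (II). ■

We now turn a coherent set into a mapping. Call unit vectors $e,u$ *matched* if $u\in V$ and $\|e-u\|\le\eta$. Every $e$ is matched with some $u$.

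LEMMA 4.2. *There is $\delta\in(0,\eta/40]$, depending only on $n$ and $\eta$, with the following property. For each coherent set $A$ there are Lipschitz mappings $\Phi,\Phi^0:\mathbb R^n\to\mathbb R^n$, bounded in norm by $7$, such that for $a\in A$, $\|x-a\|\le\delta$, $t\ge0$ and matched $e,u$:*

(i) *$\Phi(y)=y-a$ for $y\in B(a,1)$;*

(ii) *$(e,\Phi(x+tu)-\Phi(x))\ge\frac\eta2\min(t,1)$;*

(iii) *$\Phi^0(x)=0$ and $(e,\Phi^0(x+tu))\ge0$, and the latter quantity is at least $\eta/10$ when $t\ge1/4$.*

Proof. Take a Lipschitz partition of unity $\{\chi_z\}$ formed by lattice translates of one function, with $\chi_z$ vanishing outside $B(z,1)$. If $z$ satisfies (I) with the point $a$, put $\Phi_z(y)=y-a$. Otherwise put $\Phi_z(y)=w$, with $w$ from (II). Let $\Phi=\sum_z\chi_z\Phi_z$. Then $\|\Phi\|\le7$, and $\Phi$ has a Lipschitz constant $\Lambda\ge1$ depending only on $n$. Put $\delta=\eta/(40\Lambda)$.

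If $y\in B(a,1)$ and $\chi_z(y)\ne0$, then $a\in B(z,2)$. Opposite rays from $a$ meet this ball, so (II) fails and (I) holds with this $a$. This proves (i), and hence (ii) for $t\le1/2$.

For $t\ge1/2$, each $\Phi_z$ contributing at $a+tu$ takes either the value $tu$ or a unit value $w$ with $(w,u)\ge2\eta$. In both cases its scalar product with $e$ is at least $\eta$. Therefore

$$(e,\Phi(x+tu)-\Phi(x))\ge\eta-2\Lambda\delta\ge\eta/2,$$

which completes (ii).

Let $\kappa:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,3\delta]$ and to $1$ on $[\eta/10,\infty)$. Put $\Phi^0(y)=\kappa(\|\Phi(y)\|)\Phi(y)$. Then $\Phi^0(x)=0$.

For $t\ge1/4$, (ii) gives $(e,\Phi(x+tu))\ge\eta/8-\delta\ge\eta/10$, so $\Phi^0=\Phi$ at this point. For $t<1/4$ we have $\Phi(x+tu)=x-a+tu$. If its scalar product with $e$ is negative, then $t<2\delta$, and $\Phi^0(x+tu)=0$. This proves (iii). ■

Note that by (i) the balls $B(a,1)$, $a\in A$, are disjoint.

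PROPOSITION 4.1. *Fix $V$, $\eta$ and $s\ge0$. Suppose that, for arbitrarily large $N$, the ball $B(0,N)$ contains a coherent set with at least $N^s$ points. Then for each $\varepsilon>0$ there are compactly supported Hölder mappings $F,F^0:\mathbb R^n\to\mathbb R^n$ and compact sets $E\subset R(F)$, $E^0\subset R(F^0)$ such that:*

(a) *$\dim E\ge n\alpha+(1-\alpha)s-\varepsilon$, and $F$ is open at every point of $E$;*

(b) *$\dim E^0\ge s-\varepsilon$, and $F^0=0$ on $E^0$.*

Proof. Take such a set $A$ with $N$ large, and put $M=4N/\delta$. Let $r>0$ satisfy $r\le1/(2M)$ and $r^\alpha\le1/112$. Let $P$ be a $2r$-separated finite set such that every point of $MP$ is within $\delta/2$ of $A$. We specify $r$ and $P$ below.

The similarities $S_p(x)=p+rx$, $p\in P$, map $B(0,1)$ onto disjoint subsets of itself. Their invariant compact set $E$ therefore has dimension $\log|P|/\log(1/r)$, by [4]. Since $\|p\|\le\delta/2$, every $x\in E$ has norm at most $\delta$. It also lies within $r\delta$ of $P$, so $Mx$ is within $\delta$ of $A$.

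Let $\zeta:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ on $B(0,3/4)$ and to $0$ outside $B(0,1)$. Put

$$\Psi(x)=\zeta(x)\Phi(Mx),\qquad\Psi_i=\sum_S\Psi\circ S^{-1},\qquad F=\sum_{i\ge0}r^{i\alpha}\Psi_i,$$

where $S$ runs over the compositions of $i$ of the similarities. The summands of $\Psi_i$ vanish outside disjoint balls. Hence

$$\|\Psi_i(x)-\Psi_i(y)\|\le\min(14,\ Cr^{-i}\|x-y\|),$$

with $C$ independent of $i$. Splitting the series where $r^i$ is comparable to $\|x-y\|$ shows that $F$ is Hölder. The terms of index greater than $i$ contribute at most $28r^{(i+1)\alpha}$ to any increment of $F$.

Let $x\in E$, let $e,u$ be matched, and let $0<t\le1/2$. Choose $i\ge0$ with $r/2<tr^{-i}\le1/2$. For $h\le i$ write $x=S(x_h)$, where $x_h\in E$ and $S$ is a composition of length $h$. Both $x$ and $x+tu$ lie in $S(B(0,3/4))$, so

$$\Psi_h(x+tu)-\Psi_h(x)=\Phi(Mx_h+Mtr^{-h}u)-\Phi(Mx_h).$$

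By Lemma 4.2(ii), the scalar product of this vector with $e$ is nonnegative. For $h=i$ it is at least $\mu=\eta Mr/4$. Thus, provided $\mu\ge29r^\alpha$,

$$(e,F(x+tu)-F(x))\ge r^{i\alpha}(\mu-28r^\alpha)\ge r^\alpha t^\alpha,\tag{10}$$

and $E\subset R(F)$.

To prove (a), take $r=(116/(\eta M))^{1/(1-\alpha)}$, so that $\mu=29r^\alpha$. Then $Mr=116r^\alpha/\eta\to0$ as $N\to\infty$, and the requirements on $r$ hold for large $N$. Let $P$ consist of the points of $2r\mathbb Z^n$ within $\delta/(2M)$ of $A/M$. Then

$$|P|\ge c_2N^s(Mr)^{-n}\ge c_3\,r^{-(1-\alpha)s-n\alpha},$$

with $c_2,c_3>0$ independent of $N$. This gives the required dimension.

For openness, let $x\in E$, $i\ge0$ and $\|y\|\le\varrho_i=r^i/(2M)$. By Lemma 4.2(i), $\Psi_h(x+y)-\Psi_h(x)=Mr^{-h}y$ for $h\le i$. Hence

$$F(x+y)-F(x)=\gamma y+g(y),\qquad\gamma\varrho_i\ge\tfrac12r^{i\alpha},\qquad\|g(y)\|\le\tfrac14r^{i\alpha},$$

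with $\gamma$ constant and $g$ continuous. If $\|b\|\le r^{i\alpha}/4$, the mapping $y\mapsto(b-g(y))/\gamma$ sends the closed ball of radius $\varrho_i$ into itself. Brouwer's theorem gives a point of this ball with $F(x+y)=F(x)+b$. Since $i$ is arbitrary, $F$ is open at $x$.

To prove (b), use $\Phi^0$ in place of $\Phi$, with $r=1/(2M)$ and $P=A/M$. Now $Mtr^{-i}>1/4$, so by Lemma 4.2(iii) the proof of (10) applies with $\mu=\eta/10$. This exceeds $29r^\alpha$ for large $N$. Every $\Psi_h$ vanishes on the invariant set, whose dimension is at least $s\log N/\log(2M)$. This tends to $s$. ■

THEOREM 4.1. *Let $1\le m\le n$. There is a Hölder mapping $F:\mathbb R^n\to\mathbb R^m$ with*

$$\dim R(F)=\begin{cases}2\alpha&\text{if } n=m=2,\\ n-1+\alpha&\text{otherwise,}\end{cases}$$

*which is open at all points of a subset of $R(F)$ of the same dimension. If $n\ge3$, there is also a Hölder mapping $F^0:\mathbb R^n\to\mathbb R^m$ whose regular zeros form a set of dimension $n-1$.*

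Proof. Suppose first that $m=n$. For $n\ge3$, apply Lemma 4.1 and Proposition 4.1 with $s\uparrow n-1$ and $\varepsilon\downarrow0$. Note that $n\alpha+(1-\alpha)(n-1)=n-1+\alpha$. For $n=1,2$, apply Proposition 4.1 with $A=\{0\}$ and $s=0$.

In each case we get a sequence of compactly supported mappings whose dimension bounds tend to the stated value. Translate them so that their supports are at mutual distance at least one. Multiply them by positive numbers that make their Hölder constants summable, and add. The sum has the required lower bound on the dimension. The same procedure gives $F^0$.

Deleting components preserves regularity, openness at a point, and zeros. This covers $m<n$ when $n\ge3$. For $n=2$, $m=1$, take $F(x_1,x_2)=f(x_1)$, where $f$ is the example for $n=m=1$.

The opposite inequalities follow from Theorems 3.1 and 3.2. ■

## 5. Multiplier rules in problems with Hölder data

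Consider a problem of minimization on $\mathbb R^n$ under finitely many inequality and equality constraints, with locally Hölder data. Let $F=(g_0,\dots,g_{m-1})$ collect the objective and the constraint functionals. The Lagrange rule for Hölder subgradients at $x$ is the condition

$$0\in\partial_\alpha\Bigl(\sum_i\beta_ig_i\Bigr)(x)\quad\text{for some }\beta\ne0.\tag{11}$$

It fails exactly on $R(F)$. If (2) holds, then (11) and Proposition 2.1 show that for each $v$ there is $\theta\in\partial_\alpha F(x)$ with $(\beta,\theta(v))\ge0$. This is the multiplier rule (7) of [6]. So, under (2), any point rejected by that rule is also rejected by (11).

We do not assert that (11) is necessary for optimality without further hypotheses. The following theorem measures how many candidates it can reject.

THEOREM 5.1. *For every such problem:*

(a) *the points at which (11) fails form a set of $\sigma$-finite $\mathcal H^{n-1+\alpha}$ measure;*

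(b) *if there is at least one equality constraint, the feasible points at which (11) fails form a set of $\sigma$-finite $\mathcal H^{n-1}$ measure.*

*If $n\ge3$ and $2\le m\le n$, each of the dimensions $n-1+\alpha$ and $n-1$ is attained by some problem with Hölder data and exactly $m-1$ constraints, all of them equalities.*

Proof. Statements (a) and (b) are the two parts of Theorem 3.1, where in (b) we take $F_e$ to be an equality constraint functional. For sharpness, take as data the components of the mappings $F$ and $F^0$ of Theorem 4.1, respectively. All zeros of $F^0$ are feasible. ■

For smooth data with $m-1$ equality constraints and no others, the feasible points rejected by the Lagrange rule form a manifold of dimension $n-m+1$, possibly empty. For Hölder data with $n\ge3$ and $2\le m\le n$, the largest dimension of this set is $n-1$, independently of $m$.
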